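\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Achieving Target Profits with a Given Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A service provider with unlimited supply faces many users with independent, identically distributed types and bounded surplus. We ask which profit per user it can reach with a given probability as the market grows, when it may randomize over deterministic truthful mechanisms. Let~\(W_k\) be the profit it could earn by observing the types, splitting them into~\(k\) segments and posting one menu in each. We show that~\(W_k\) is reached with probability~\(1/k,\) although the types are private and their distribution is unknown. No mechanism improves on this by more than the factor~\(1/(1-(1-1/k)^k),\) and this factor is sharp. If there is one quality, or if surplus is proportional to quality, then~\(W_k\) is exactly optimal, and we also find the optimum at probability~\(1-1/k.\) For smooth single crossing markets, we find the leading term of the shortfall from full surplus as the probability tends to zero. Finally, for finite markets with weak single crossing, it is undecidable whether a given target is achievable with probability~\(1/2.\)
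\end{abstract}

\vspace{0.1in} \noindent \textbf{Key words:} Target profits, success probability, market segmentation, undecidability.

\section{Introduction}\label{intro}

Price tags for the qualities of a service are usually chosen to maximize expected profit. Ganesan~\cite{gan} proposed working towards a \emph{target} profit instead, on two grounds: the type distribution may be unknown, and a large expectation is compatible with a realized profit that is usually small. That paper gives sufficient conditions for one menu to earn a prescribed amount from every type. Its motivation raises a further question. How large can the probability of reaching a target be made?

With many independent users, the law of large numbers suggests a simple answer: targets below the optimal expected profit are almost certain, and targets above it are almost impossible. This is correct for posted menus, even if they are updated after each sale. It is false for truthful mechanisms in general. Suppose a costless service has one quality and the budgets are uniform on~\([0,1].\) No mechanism earns more than~\(1/4\) per user in expectation. Yet, however large the market, about~\(1/3\) per user can be earned with probability~\(1/2.\) We show that~\(1/3\) is the best possible value, and we study the same question for arbitrary budgets and costs.

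\subsection*{Related Work}
The expected profit problem goes back to~\cite{mussa,myerson}, and the gains from segmenting a market are studied in~\cite{bbm}. The profit extraction auction of~\cite{gold}, based on cost sharing~\cite{moulin}, raises a target whenever a single price could do so. Pricing each user from the reports of the others, in order to learn demand, appears in~\cite{gold,segal}. Recently~\cite{ma} has studied targets for the \emph{expected} revenue from one buyer whose distribution is uncertain.

Our mechanisms borrow from hat guessing games, where it is well known that modular sums and codes make the players right at the same time~\cite{butler,buhler}. Hat guessing was brought into auctions in~\cite{agg} in order to remove randomness. Here it is used to concentrate profit on one event. The closest precedent for our general bounds is in graph theory. The limiting independence ratio of the Cartesian powers of a graph lies between the reciprocals of its chromatic and fractional chromatic numbers~\cite{hahn}, sometimes strictly~\cite{zhu}; see~\cite{clow} for recent work. Theorem~\ref{thm_gen}\((a)\) and Lemma~\ref{lem_tail} contain weighted analogues of these two bounds. We know of no earlier determination of the best profit quantiles in a large market.

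\subsection*{Our contributions}
Let~\(R(\alpha)\) be the largest profit per user achievable with probability~\(\alpha\) in a large market, using randomizations over deterministic truthful mechanisms. Let~\(W_k\) be the best profit from~\(k\) observable segments. Both are defined in Section~\ref{sec_gen}.

Theorem~\ref{thm_gen} shows that~\(W_k \leq R(1/k) \leq \frac{e}{e-1}W_k\) in every market with bounded surplus, and gives the sharp constant for each~\(k.\) The lower bound needs no knowledge of the type distribution. Theorem~\ref{thm_lin} determines~\(R(1/k)\) and~\(R(1-1/k)\) when surplus is proportional to quality. In particular, the best median profit then equals the profit from price discrimination with two segments. Theorem~\ref{thm_smooth} treats smooth single crossing budgets with arbitrary costs, and shows that cost-plus prices attain the optimal shortfall from full surplus to first order as~\(\alpha \to 0.\) Theorem~\ref{thm_und} shows that no algorithm decides whether~\(R(1/k) \geq r\) in finite markets with weak single crossing, for any fixed~\(k \geq 2.\)

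The four theorems are stated and proved in Sections~\ref{sec_gen}--\ref{sec_und}, respectively. Section~\ref{sec_conc} lists what remains open.

\section{Target profits in general markets}\label{sec_gen}
The provider offers qualities~\(0<s_1 < \ldots < s_L\) in unlimited supply. Quality~\(s\) costs~\(C(s)\) per user, and a user of type~\(\theta\) has budget~\(F(\theta,s)\) for it. Types lie in an arbitrary measurable space and have distribution~\(\mu.\) We assume that the \emph{surplus}
\[\sigma(\theta) := \max\Big(0,\ \max_{l}\big(F(\theta,s_l)-C(s_l)\big)\Big)\]
is bounded. Except in explicit constructions, we choose units so that~\(\sigma \leq 1.\)

A \emph{menu}~\(M\) gives each quality a price~\(p_l \in [C(s_l),\infty].\) A user buys a quality with the largest saving~\(F(\theta,s_l)-p_l,\) or buys nothing and saves zero. Ties are broken in favour of the provider. The resulting profit is denoted by~\(\pi(\theta,M)\) and lies in~\([0,\sigma(\theta)].\) The \emph{cost-plus menu} with markup~\(b\) has~\(p_l = C(s_l)+b\) for all~\(l,\) and earns~\(b\,\ind(\sigma(\theta) \geq b).\)

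There are~\(n\) users with independent types~\(\theta_1,\ldots,\theta_n\) drawn from~\(\mu.\) A \emph{pricing rule} draws a random seed, independent of the types. It offers user~\(i\) a menu~\(M_i\) that is a measurable function of the seed and of the types reported by the \emph{other} users. Truthful reporting is thus a dominant strategy and is individually rational, for every value of the seed. The profit per user is
\[\Pi_n := \frac{1}{n}\sum_{i=1}^{n}\pi(\theta_i,M_i).\]
Pricing rules do as well as any randomization over deterministic, dominant strategy, individually rational mechanisms. Indeed, once the other reports are fixed, such a mechanism lets a user choose from a list of priced outcomes. Deleting the loss-making entries, allowing a free exit and breaking ties as above cannot lower the profit from any type.

We say that a target~\(r\) is \emph{achievable with probability}~\(\alpha \in (0,1]\) if, for every~\(\epsilon>0\) and all large~\(n,\) some pricing rule satisfies
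\[\PP(\Pi_n \geq r-\epsilon) \geq \alpha-\epsilon.\]
Let~\(R(\alpha)\) be the largest such~\(r.\) We compare it with
\begin{equation}\label{wk}
W_k := \sup_{M^1,\ldots,M^k}\E\max_{1 \leq j \leq k}\pi(\theta,M^j) \quad\text{ and }\quad W_{\infty} := \E\sigma(\theta).
\end{equation}
Since~\(M_i\) is independent of~\(\theta_i,\) every rule has~\(\E\Pi_n \leq W_1.\) If each~\(M_i\) depends only on the seed and on earlier users, then the Azuma--Hoeffding inequality also gives~\(\PP(\Pi_n \geq W_1+\epsilon) \leq e^{-2n\epsilon^2}.\) General rules behave differently.

\begin{Theorem}\label{thm_gen}
Let~\(k \geq 2\) be an integer and let~\(c_k := 1-(1-1/k)^k.\)\\
\((a)\) In every market as above,
\[R(1/k) \geq W_k \quad\text{ and }\quad R(1-1/k) \geq W_1+\frac{W_2-W_1}{k-1}.\]
Both bounds are attained by rules that do not depend on~\(\mu.\)\\
\((b)\) In every such market,~\(R(1/k) \leq W_k/c_k.\)\\
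\((c)\) The constant~\(c_k\) in~\((b)\) cannot be increased, even for markets with finitely many types.
\end{Theorem}
In the rule behind the first bound, there is an event of probability~\(1/k\) on which every user is offered the menu of its own segment. The gain on this event is paid for by lower profits elsewhere, although no sale is ever made at a loss.

\subsection*{Proof of Theorem~\ref{thm_gen}}
\emph{Part~\((a).\)} Choose menus~\(M^j, j \in \Z_k,\) that nearly attain~\(W_k.\) Let~\(\xi_i \in \Z_k\) be the first index of a most profitable one for the type~\(\theta_i.\) Draw~\(\omega\) uniformly from~\(\Z_k\) and offer user~\(i\) the menu with index~\(\omega-\sum_{j \neq i}\xi_j.\) The event~\(\omega = \sum_j \xi_j\) has probability~\(1/k\) and is independent of the types. On this event user~\(i\) is offered~\(M^{\xi_i}\) for every~\(i.\) The law of large numbers gives the first bound.

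For the second bound, let~\(M^*\) nearly attain~\(W_1,\) let~\(M^0,M^1\) nearly attain~\(W_2,\) and define~\(\xi_i \in \{0,1\}\) as before. The seed now also contains independent uniform elements~\(a_1,\ldots,a_n\) of~\(\Z_k \setminus \{0\}.\) The sum
\[h := \omega+\sum_j a_j\xi_j\]
is uniform on~\(\Z_k\) and independent of~\((\theta_j,a_j)_{j \leq n}.\) The seed and the reports of the users other than~\(i\) leave two distinct candidates for~\(h,\) one for each value of~\(\xi_i.\) If the candidate for~\(\xi_i=e\) is zero, offer user~\(i\) the menu~\(M^{1-e}.\) If neither candidate is zero, offer~\(M^*.\)

Condition on any nonzero value of~\(h.\) User~\(i\) is offered~\(M^{\xi_i}\) if~\(h+(1-2\xi_i)a_i=0,\) and~\(M^*\) otherwise. Given~\(\theta_i,\) the first case has probability~\(1/(k-1).\) The profits are conditionally independent and identically distributed, and~\(\PP(h \neq 0)=1-1/k.\) The second bound follows.

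If~\(\mu\) is unknown, serve the first~\(\lceil\sqrt{n}\rceil\) users at cost. Choose the menus for their empirical distribution, and run the above rules on the remaining users. Each set~\(\{\theta : \max_j \pi(\theta,M^j)>y\}\) is a Boolean combination of at most~\(k(L+1)^2\) half-spaces in the budget vector~\((F(\theta,s_l))_l \in \mathbb{R}^L.\) These sets form a class of finite VC dimension, so their empirical probabilities converge uniformly~\cite{vc}. Integrating over~\(y \in [0,1],\) we see that the chosen menus are asymptotically optimal for~\(\mu.\)

\medskip\noindent\emph{Part~\((b).\)} For a distribution~\(G\) on menus, put
\begin{equation}\label{qdef}
t(\theta,y) := G\{M : \pi(\theta,M)>y\},\quad Q_{\alpha}(G) := \E\int_0^1 \min\Big(1,\frac{t(\theta,y)}{\alpha}\Big)dy.
\end{equation}
The following lemma is also used in the next two sections.
\begin{Lemma}\label{lem_tail}
Fix a pricing rule and let~\(G\) be the average of the distributions of~\(M_1,\ldots,M_n.\) Every event~\(S\) of probability~\(\alpha>0\) satisfies
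\[\E(\Pi_n \mid S) \leq Q_{\alpha}(G)+\frac{1}{\sqrt{\alpha n}}.\]
Consequently~\(R(\alpha) \leq \sup_G Q_{\alpha}(G).\)
\end{Lemma}
\emph{Proof.} Let~\(\alpha_i(\theta) := \PP(S \mid \theta_i=\theta).\) The variable~\(\alpha_i(\theta_i)-\alpha\) is the projection of~\(\ind_S\) onto the mean zero functions of~\(\theta_i.\) These~\(n\) subspaces are orthogonal, so~\(\sum_i\E(\alpha_i-\alpha)^2 \leq \alpha.\) Hence~\(\frac{1}{n}\sum_i\E|\alpha_i-\alpha| \leq \sqrt{\alpha/n}.\)

Because~\(M_i\) is independent of~\(\theta_i,\)
\[\PP\big(S,\ \pi(\theta_i,M_i)>y \mid \theta_i=\theta\big) \leq \min\big(\alpha_i(\theta),\ \PP(\pi(\theta,M_i)>y)\big).\]
The average of the right side over~\(i\) is at most~\(\min(\alpha,t(\theta,y))+\frac{1}{n}\sum_i|\alpha_i(\theta)-\alpha|.\) Integrating over~\(y\) and~\(\theta\) and dividing by~\(\alpha\) proves the inequality.

For the last claim take~\(S = \{\Pi_n \geq R(\alpha)-\epsilon\},\) with probability~\(\alpha' \geq \alpha-\epsilon.\) Use~\(Q_{\alpha'} \leq \frac{\alpha}{\alpha-\epsilon}Q_{\alpha},\) and let~\(n \to \infty\) and then~\(\epsilon \to 0.\)~\(\qed\)

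We now round~\(G\) to~\(k\) menus, obtaining the constant familiar from facility location~\cite{cfn}. Draw~\(k\) menus independently from~\(G.\) The best of them earns more than~\(y\) from~\(\theta\) with probability~\(1-(1-t)^k,\) where~\(t=t(\theta,y).\) This function of~\(t\) is concave and increasing, so it is at least~\(c_k\min(1,kt).\) Integrating gives~\(W_k \geq c_kQ_{1/k}(G),\) and Lemma~\ref{lem_tail} proves~\((b).\)

\medskip\noindent\emph{Part~\((c).\)} Fix~\(\eta>0.\) For large~\(N\) there is a set~\(D \subseteq \Z_N\) with~\(|D| \geq N/k,\) any~\(k\) translates of which cover at most~\((c_k+\eta)N\) points. To see this, include each point independently with probability~\(1/k.\) A given union of~\(k\) translates has expected size at most~\(c_kN,\) and one point of~\(D\) affects this size by at most~\(k.\) By the bounded differences inequality, some union is too large with probability at most~\(N^ke^{-2\eta^2N/k^2} \to 0.\) On the other hand~\(\PP(|D| \geq N/k) \to 1/2.\)

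Take types~\(u \in \{1,\ldots,N\},\) identified with~\(\Z_N,\) with probabilities proportional to~\(N^{-u}.\) There is a costless quality for every pair~\((z,v)\) with~\(z \in \Z_N\) and~\(v \in D+z.\) Type~\(u\) has budget~\(N^u\) for it if~\(u=v,\) or if~\(u>v\) and~\(u \notin D+z.\) All other budgets are zero. Every type contributes the same amount to~\(W_{\infty},\) and we call this amount one unit.

Let~\(M^z\) offer only the qualities~\((z,v),\) at prices~\(N^v.\) It extracts the full surplus from each type in~\(D+z.\) Offer user~\(i\) the menu with~\(z=-\omega-\sum_{j \neq i}\theta_j,\) where~\(\omega\) is uniform on~\(\Z_N.\) If~\(\omega+\sum_j\theta_j \in D,\) then all users pay their full surplus. So~\(R(1/k)\) equals~\(N\) units.

Now take any menu with nonzero profit. Let~\(u\) be the lowest type paying a positive price, and suppose that it buys~\((z,v).\) Then~\(v \leq u\) and the price is at most~\(N^u.\) Every type~\(u'>u\) outside~\(D+z\) has its largest budget at this quality. It therefore pays at most~\(N^u\) and contributes at most~\(1/N\) units. Thus the menu earns at most two units outside~\(D+z.\) It follows that~\(W_k\) is at most~\((c_k+\eta)N+2k\) units. Letting~\(N \to \infty\) and then~\(\eta \to 0\) proves~\((c).\)~\(\qed\)

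\section{Target profits with linear surplus}\label{sec_lin}
We say that a market has \emph{linear surplus} if~\(F(\theta,s)-C(s) = v(\theta)\,s\) for some function~\(v.\) Every market with one quality has this form. So does the design example in~\cite[Section 3]{gan}, which has bilinear budgets and linear costs. In these markets the rules of Section~\ref{sec_gen} are optimal.

\begin{Theorem}\label{thm_lin}
Suppose that the market has linear surplus. If~\(1/\alpha = k+\lambda\) with~\(k\) a positive integer and~\(0 \leq \lambda<1,\) then
\begin{equation}\label{interp}
W_k \leq R(\alpha) \leq (1-\lambda)W_k+\lambda W_{k+1}.
\end{equation}
Moreover, for every integer~\(k \geq 2,\)
\begin{equation}\label{exact}
R(1/k) = W_k \quad\text{ and }\quad R(1-1/k) = W_1+\frac{W_2-W_1}{k-1}.
\end{equation}
\end{Theorem}
Thus for a target in~\((W_k,W_{k+1}],\) the best success probability lies between~\(1/(k+1)\) and~\(1/k.\) At the probabilities in~(\ref{exact}), knowing~\(\mu\) gives the provider no advantage.

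\subsection*{Proof of Theorem~\ref{thm_lin}}
We first reduce to cost-plus menus. Under a given menu~\(M,\) users with~\(v(\theta)<0\) buy nothing. As~\(v\) increases, the chosen quality jumps at points~\(0 \leq v_1<v_2<\ldots\) by positive amounts~\(d_1,d_2,\ldots,\) whose sum is at most~\(s_L.\) Indifference at~\(v_j\) means that the profit jumps there by~\(v_jd_j.\) Since~\(\sigma = s_L\max(v,0),\) we get
\[\pi(\theta,M) = \sum_j\frac{d_j}{s_L}\, b_j\,\ind(\sigma(\theta) \geq b_j), \quad\text{ where } b_j := v_js_L.\]
So~\(\pi(\cdot,M)\) is the expected profit of a random cost-plus menu, with any leftover probability placed on the markup zero. For a random variable~\(Y \in [0,1]\) we have
\[\int_0^1\min\Big(1,\frac{\PP(Y>y)}{\alpha}\Big)dy = \min_{z \geq 0}\Big(z+\frac{\E(Y-z)_+}{\alpha}\Big).\]
By Jensen's inequality, replacing each menu by its random cost-plus menu does not decrease~\(Q_{\alpha}(G).\) We may therefore treat~\(G\) as a distribution of markups, with quantile function~\(G^{-1}.\)

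Next we use systematic sampling. Draw~\(U\) uniformly from~\((0,\alpha)\) and take the markups~\(G^{-1}(U+j\alpha)\) for all integers~\(j \geq 0\) with~\(U+j\alpha<1.\) There are~\(k+1\) of them with probability~\(\lambda,\) and~\(k\) otherwise. A markup earns more than~\(y\) from~\(\theta\) exactly when it lies in~\((y,\sigma(\theta)].\) The preimage of this set under~\(G^{-1}\) is an interval of length~\(t(\theta,y).\) It contains one of the points~\(U+j\alpha\) with probability~\(\min(1,t(\theta,y)/\alpha).\)

Hence giving each type the best sampled markup earns exactly~\(Q_{\alpha}(G)\) on average. By~(\ref{wk}) this is at most~\((1-\lambda)W_k+\lambda W_{k+1},\) and Lemma~\ref{lem_tail} gives the upper bound in~(\ref{interp}). The lower bound follows from~\(R(\alpha) \geq R(1/k) \geq W_k,\) where a single posted menu suffices if~\(k=1.\) Finally, the reciprocal of~\(1-1/k\) is~\(1+1/(k-1).\) So the upper bound matches both bounds of Theorem~\ref{thm_gen}\((a),\) which proves~(\ref{exact}).~\(\qed\)

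\subsection*{Example}
Take one costless quality and budgets uniform on~\([0,1].\) Any~\(k\) prices cut~\([0,1]\) into~\(k+1\) intervals, and the surplus not extracted is half the sum of their squared lengths. Equal lengths are best, so
\[R(1/k) = \frac{k}{2(k+1)} \quad\text{ and }\quad R(1-1/k) = \frac{1}{4}+\frac{1}{12(k-1)}.\]
The optimal rule for the median tosses a coin to guess the parity of the number of users with budget at least~\(2/3.\) A user is quoted~\(2/3\) if the guess and the other reports imply that it is one of them, and~\(1/3\) otherwise. When the guess is right, the profit per user is close to~\(1/3.\)

\section{Target profits close to the full surplus}\label{sec_smooth}
We now allow nonlinear budgets and arbitrary costs. Let the types lie in an interval~\([\theta_{low},\theta_{up}],\) and write~\(F_{\theta}\) for the derivative of~\(F\) in~\(\theta.\)

\begin{Theorem}\label{thm_smooth}
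Suppose that:\\
\((a1)\) The types have a continuous density~\(f\) on~\([\theta_{low},\theta_{up}].\)\\
\((a2)\) The functions~\(F_{\theta}(\cdot,s_l)\) are continuous on this interval and satisfy the single crossing condition~\(0<F_{\theta}(\theta,s_1)<\ldots<F_{\theta}(\theta,s_L).\)

Then
\[\lim_{\alpha \to 0}\frac{W_{\infty}-R(\alpha)}{\alpha} = \frac{J^2}{2}, \quad\text{ where } J := \int_{\theta_{low}}^{\theta_{up}}\sqrt{f(\theta)\sigma'(\theta)}\,d\theta.\]
The limit is attained by rules that offer only cost-plus menus.
\end{Theorem}
In other words, if~\(J>0,\) the best probability of coming within~\(\epsilon\) of the full surplus is~\((2+o(1))\epsilon/J^2\) as~\(\epsilon \to 0.\)

\subsection*{Proof of Theorem~\ref{thm_smooth}}
By~\((a2),\) any two options, including that of buying nothing, give equal surplus to at most one type. Thus~\(\sigma\) is piecewise continuously differentiable, and~\(\sigma' \geq \kappa := \min F_{\theta}>0\) on the pieces where~\(\sigma>0.\) On~\((0,1],\) the variable~\(\sigma(\theta)\) therefore has a bounded, piecewise continuous density~\(g.\) A change of variables gives~\(\int\sqrt{g}=J.\)

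For the lower bound on~\(R\) we place markups as in scalar quantization~\cite{gray}. Fix~\(\eta>0.\) Choose a positive step function~\(\bar{g} \geq g\) on~\([0,1]\) with~\(\bar{J} := \int\sqrt{\bar{g}} \leq J+\eta,\) and let~\(N\) be its number of steps. Let~\(k = \lfloor 1/\alpha\rfloor>N.\) Cut a step of length~\(x\) and height~\(y\) into~\(m = \lceil (k-N)x\sqrt{y}/\bar{J}\rceil\) equal parts, and put a markup at the left end of each. This uses at most~\(k\) markups in all. The surplus not extracted on this step is at most~\(yx^2/(2m).\) Summing and using Theorem~\ref{thm_gen}\((a),\) we get
\[W_{\infty}-R(\alpha) \leq \frac{(J+\eta)^2}{2(k-N)}.\]

For the converse we may assume that~\(J>0.\) Let~\(K\) be a finite union of disjoint closed intervals on which~\(f>0,\sigma>0\) and the efficient quality is unique. We can choose~\(K\) so that~\(J_K := \int_K\sqrt{f\sigma'}\) is positive and as close to~\(J\) as we wish. Put
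\[\ell(\theta,M) := \sigma(\theta)-\pi(\theta,M) \quad\text{ and }\quad h(\theta) := J_K\sqrt{\sigma'(\theta)/f(\theta)} \text{ for } \theta \in K.\]
We claim that, uniformly over all menus~\(M\) as~\(\alpha \to 0,\)
\begin{equation}\label{local}
\int_K\big(\alpha h(\theta)-\ell(\theta,M)\big)_+f(\theta)\,d\theta \leq (1+o(1))\frac{\alpha^2J_K^2}{2}.
\end{equation}

Let~\(E\) be the set where the integrand is positive. On~\(K,\) an inefficient choice loses an amount of surplus that is bounded away from zero. So for small~\(\alpha,\) every type in~\(E\) buys its efficient quality, and~\(\ell\) is its saving. If~\(\theta<\theta'\) both lie in~\(E,\) then~\(\theta'\) can imitate~\(\theta\) and so saves at least~\(\kappa(\theta'-\theta).\) Hence~\(E\) has diameter~\(O(\alpha),\) and for small~\(\alpha\) it lies in one interval of~\(K.\)

All types in~\(E\) then buy the same quality, and~\(\ell = \sigma-b \geq 0\) on~\(E,\) where~\(b\) is its markup. By uniform continuity,~\(f,h\) and~\(\sigma'\) are constant on~\(E\) up to factors~\(1+o(1).\) Substituting~\(u=\sigma(\theta)-b\) bounds the integral by~\((1+o(1))(f/\sigma')(\alpha h)^2/2.\) This is~(\ref{local}).

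For any distribution~\(G\) on menus,~(\ref{qdef}) gives
\[W_{\infty}-Q_{\alpha}(G) = \E\int_0^{\sigma(\theta)}\Big(1-\frac{G\{M : \ell(\theta,M)<y\}}{\alpha}\Big)_+dy.\]
For small~\(\alpha\) we have~\(\alpha h \leq \sigma\) on~\(K.\) Keep only~\(\theta \in K\) and~\(y \leq \alpha h(\theta),\) and then drop the positive part. Using~\(\int_K hf = J_K^2\) and~(\ref{local}), we get
\[W_{\infty}-Q_{\alpha}(G) \geq \alpha J_K^2-\frac{1}{\alpha}\int\!\!\int_K(\alpha h-\ell)_+f\,d\theta\,dG \geq (1-o(1))\frac{\alpha J_K^2}{2},\]
uniformly in~\(G.\) Lemma~\ref{lem_tail} completes the proof.~\(\qed\)

\section{Computing target profits under single crossing}\label{sec_und}
With finitely many types and rational data,~\(W_k\) can be computed by solving one linear program for each assignment of types to segments and qualities. The last two sections might suggest that single crossing makes~\(R(1/k)\) equally accessible. This is not so.

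\begin{Theorem}\label{thm_und}
Fix an integer~\(k \geq 2.\) No algorithm, given a market with finitely many types and rational data, together with a rational target~\(r,\) decides whether~\(R(1/k) \geq r.\) This holds even when the types are consecutive integers and:\\
\((b1)\) The cost is linear and the budgets are increasing in the quality.\\
\((b2)\) For each~\(i,\) the difference~\(F(i+1,s)-F(i,s)\) is nonnegative and nondecreasing in~\(s.\)
\end{Theorem}
Condition~\((b2)\) is the weak form of single crossing. The numbers of types and qualities are part of the input. In particular,~\(R(1/k)>W_k\) in some of these markets.

\subsection*{Proof of Theorem~\ref{thm_und}}
Let~\(V\) be a finite set and let~\({\cal C}\) be a nonempty family of subsets of~\(V,\) each of size~\(|V|/k.\) A \emph{line} of a set~\(U \subseteq V^n\) is the subset of~\(V\) obtained from~\(U\) by fixing all coordinates but one. We call~\({\cal C}\) \emph{realizable} if for every~\(n\) some~\(U \subseteq V^n\) has all its lines in~\({\cal C}.\) The theorem follows from the next two lemmas.

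\begin{Lemma}\label{lem_market}
From~\((V,{\cal C})\) one can compute a finite rational market satisfying~\((b1)\) and~\((b2),\) and a rational target~\(r,\) such that~\(R(1/k) \geq r\) if and only if~\({\cal C}\) is realizable.
\end{Lemma}

\begin{Lemma}\label{lem_tile}
It is undecidable whether a given family~\({\cal C}\) is realizable.
\end{Lemma}

\subsection*{Proof of Lemma~\ref{lem_market}}
We give each type its own target profit, as in~\cite{gan}, and build the market so that the groups of types able to meet their targets together encode~\({\cal C}.\)

\medskip\noindent\emph{Step 1: The types.} Let~\(V=\{1,\ldots,\nu\}\) and~\(m := 2^{\nu+2}.\) Each letter~\(v \in V\) has a \emph{lower} type~\(v\) of weight~\(w_v := m-2^v\) and an \emph{upper} type~\(\nu+v\) of weight~\(w_{\nu+v} := 2^v.\) Type~\(j\) has probability~\(w_j/(\nu m),\) so the letter of a random type is uniform.

For a set~\(A\) of types, let~\(w(A)\) be its weight and let~\(T_j(A)\) be the weight of its members strictly above~\(j.\) Put~\(T := \nu m/k.\) By uniqueness of binary expansions,~\(w(A)=T\) exactly when the lower and upper parts of~\(A\) carry the same set of~\(\nu/k\) letters. Call~\(A\) \emph{valid} if, in addition, this set belongs to~\({\cal C}.\)

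The qualities are the pairs~\((j,a)\) such that~\(a=T_j(A)\) for some valid~\(A\) containing~\(j.\) We call~\(j\) the \emph{level} of the quality. We need the following fact:
\begin{equation}\label{valid}
\text{if } w(A)=T \text{ and } (j,T_j(A)) \text{ is a quality for all } j \in A, \text{ then } A \text{ is valid.}
\end{equation}
Indeed, let~\(j\) be the largest lower type in~\(A,\) and let~\(A'\) be valid with~\(T_j(A')=T_j(A).\) This number is less than~\(2^{\nu+1},\) and hence less than every lower weight. So it is the weight of the upper part of both sets. Their upper parts therefore agree, and~\(A=A'.\)

\medskip\noindent\emph{Step 2: Budgets and costs.} For integers~\(a \geq 0\) put
\[\psi(a) := \sum_{i=1}^{a}\frac{1}{2i-1} \quad\text{ and }\quad \Psi(a) := a\psi(a).\]
The function~\(\Psi\) is strictly convex on the integers, since its second difference at~\(a,a+1,a+2\) is~\(\frac{1}{2a+1}-\frac{1}{(2a+1)(2a+3)}>0.\) For integers~\(a,t \geq 0\) and~\(w \geq 1,\) we also have
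\begin{equation}\label{score}
(t+w)\psi(a+w)-t\psi(a) \geq \Psi(t+w)-\Psi(t),
\end{equation}
with equality only for~\(a=t.\) This is because the increment of the left side from~\(a\) to~\(a+1\) has the sign of~\(w(2a+1-2t).\)

Let~\(\rho(j,a) := \psi(a+w_j)-\psi(a)\) and~\(\Lambda := \Psi(\nu m)+1.\) Order the qualities by level, and within a level by increasing~\(\rho.\) Define
\[F(i,(j,a)) := 2\Lambda\min(i,j)+\rho(j,a)\ind(i>j),\qquad C(j,a) := \Lambda j+\psi(a+w_j).\]
The difference~\(F(i+1,(j,a))-F(i,(j,a))\) equals~\(0,\ \rho(j,a)\) or~\(2\Lambda\) according as~\(j<i,\ j=i\) or~\(j>i.\) Since~\(0<\rho<\Lambda,\) condition~\((b2)\) holds.

Adding the same amount to the cost of a quality and to all budgets for it only shifts its price. We can thus give the~\(l\)th quality the value~\(s_l=l\) and the cost~\(Dl,\) and~\((b1)\) holds for a large constant~\(D.\) As this changes no profit, we keep the formulas above.

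Type~\(i\) generates surplus~\(\Lambda i-\psi(a+w_i)\) from a quality~\((i,a)\) of its own level. It generates~\(\Lambda j-\psi(a)\) from a quality~\((j,a)\) with~\(j<i.\) Every option outside its own level, including buying nothing, generates at most~\(\Lambda(i-1).\) We set the targets
\[b_j := \Lambda j-\psi(T)>0 \quad\text{ and }\quad r := \E b_{\theta}.\]

\medskip\noindent\emph{Step 3: A realizable family achieves the target.} For valid~\(A,\) let the menu~\(M_A\) offer only the qualities~\((j,T_j(A))\) with~\(j \in A,\) each at its cost plus~\(b_j.\) A type~\(i \in A\) saves~\(\psi(T)-\psi(T_i(A)+w_i) \geq 0\) at its own level. At a level~\(j<i\) it saves~\(\psi(T)-\psi(T_j(A)),\) which is no larger because~\(T_j(A) \geq T_i(A)+w_i.\) At higher levels its saving is negative. Since~\(b_j\) increases with~\(j,\) we get~\(\pi(i,M_A)=b_i.\)

Suppose that~\(U \subseteq V^n\) has all its lines in~\({\cal C}.\) The letters of the users other than~\(i\) determine a line, and hence a valid set~\(A.\) Offer user~\(i\) the menu~\(M_A.\) The vector of letters lies in~\(U\) with probability~\(1/k,\) and in that case~\(\Pi_n = \frac{1}{n}\sum_i b_{\theta_i}.\) So realizability implies~\(R(1/k) \geq r.\)

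\medskip\noindent\emph{Step 4: A bound for every menu.} We claim that there are~\(\gamma,\delta>0\) such that, for all menus~\(M\) and all sets~\(A\) of types,
\begin{equation}\label{key}
\sum_{j \in A}w_j\big(b_j-\pi(j,M)\big) \geq \gamma\big(w(A)-T\big)+\delta\,\ind(A \text{ is not valid}).
\end{equation}
Consider~\(H := \sum_{j \in A}w_j(\Lambda j-\pi(j,M)),\) whose terms are nonnegative. If some type in~\(A\) does not buy at its own level, then~\(H \geq \Lambda \geq \Psi(w(A))+1.\)

Otherwise, suppose that each~\(j \in A\) buys~\((j,a_j)\) and saves~\(u_j \geq 0.\) Then~\(\Lambda j-\pi(j,M) = \psi(a_j+w_j)+u_j.\) The next member~\(j'\) of~\(A\) can imitate~\(j,\) so~\(u_{j'} \geq u_j+\rho(j,a_j).\) Writing~\(T_j = T_j(A)\) and using~(\ref{score}), we obtain
\begin{align*}
H &\geq \sum_{j \in A}\big(w_j\psi(a_j+w_j)+T_j\,\rho(j,a_j)\big)\\
&\geq \sum_{j \in A}\big(\Psi(T_j+w_j)-\Psi(T_j)\big) = \Psi(w(A)).
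\end{align*}
By~(\ref{valid}), the second inequality is strict if~\(w(A)=T\) and~\(A\) is not valid.

The left side of~(\ref{key}) equals~\(H-w(A)\psi(T).\) The function~\(x \mapsto \Psi(x)-x\psi(T)\) is strictly convex and vanishes at~\(0\) and~\(T.\) So for some~\(\gamma>0\) it strictly exceeds~\(\gamma(x-T)\) at every nonnegative integer~\(x \neq T.\) There are finitely many choices of~\(A\) and~\((a_j),\) so all the strict inequalities have a common gap~\(\delta>0.\) This proves~(\ref{key}).

\medskip\noindent\emph{Step 5: Achieving the target forces realizability.} Suppose that~\(R(1/k) \geq r\) and fix~\(\epsilon>0.\) By the law of large numbers, for all large~\(n\) there is a rule for which
\[S := \Big\{\Pi_n \geq \frac{1}{n}\sum_i b_{\theta_i}-2\epsilon\Big\}\]
has probability at least~\(1/k-2\epsilon.\) Let~\(A_i\) be the set of types~\(j\) for which~\(S\) occurs when~\(\theta_i\) is replaced by~\(j.\) The pair~\((A_i,M_i)\) is independent of~\(\theta_i.\) Applying~(\ref{key}) to this pair, dividing by~\(\nu m\) and taking expectations gives
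\[\E\big[(b_{\theta_i}-\pi(\theta_i,M_i))\ind_S\big] \geq \gamma\Big(\PP(S)-\frac{1}{k}\Big)+\frac{\delta}{\nu m}\PP(A_i \text{ is not valid}).\]
The average of the left side over~\(i\) is at most~\(2\epsilon.\) Hence the average probability that~\(A_i\) is not valid is at most~\(q := 2\epsilon(1+\gamma)\nu m/\delta.\)

Fix~\(d,\) take~\(\epsilon\) so small that~\(dq<(\nu m)^{-d},\) and take~\(n \geq d.\) Choose the~\(d\) users whose sets are least likely to be invalid. One of their sets is invalid with probability at most~\(dq.\) Fix the seed and the other types so that the conditional probability of this event is less than~\((\nu m)^{-d}.\) Every type profile of the chosen users has probability at least~\((\nu m)^{-d},\) so their sets are valid at every profile. Restricting~\(S\) to their lower types gives a subset of~\(V^d\) with all its lines in~\({\cal C}.\)~\(\qed\)

\subsection*{Proof of Lemma~\ref{lem_tile}}
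We use the theorem of Berger~\cite{berger}: given finitely many square tiles, with rules saying which may be placed to the right of or above which, it is undecidable whether they tile~\(\Z^2.\) Call a triple of tiles~\((\tau_0,\tau_1,\tau_2)\) a \emph{corner} if~\(\tau_1\) fits to the right of~\(\tau_0\) and~\(\tau_2\) fits above~\(\tau_0.\) We may assume that a corner exists.

\medskip\noindent\emph{Step 1: The family.} Assign distinct primes~\(q_{\tau}>k\) to the tiles. Put
\[X_{\tau} := \Z_k \times \Z_{q_{\tau}} \quad\text{ and }\quad B_{\tau} := \{(0,y) : y \neq 0\} \cup \{(1,1)\} \subset X_{\tau}.\]
The set~\(B_{\tau}\) has density~\(1/k.\) Its Fourier coefficients are~\(q_{\tau}-1+\beta\) and~\(\beta\zeta-1,\) where~\(\beta^k=1\) and~\(\zeta\) is a primitive~\(q_{\tau}\)th root of unity. None of these vanishes. So the indicators of the translates of~\(B_{\tau}\) are linearly independent, and a linear combination of them is constant only if all its coefficients are equal.

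Let~\(X := \prod_{\tau}X_{\tau}.\) A \emph{slab with label}~\(\tau\) is a set~\(\{x \in X : x_{\tau} \in B_{\tau}+z\}\) with~\(z \in X_{\tau}.\) Take~\(V := \{0,1,2\} \times X.\) Let~\({\cal C}\) consist of the sets whose three layers are slabs with labels forming a corner. Each has size~\(|V|/k.\)

Suppose that~\(\tau(a,b)\) is a tiling of~\(\Z^2.\) Let~\(U\) contain~\(((e_i,x^i))_{i \leq n}\) when the~\(\tau\)-coordinate of~\(\sum_i x^i\) lies in~\(B_{\tau},\) where~\(\tau=\tau(a,b)\) and~\(a,b\) count the ones and twos among the~\(e_i.\) The layers of any line are slabs with labels of the form~\(\tau(a,b),\tau(a+1,b),\tau(a,b+1).\) Thus~\({\cal C}\) is realizable. It remains to prove the converse.

\medskip\noindent\emph{Step 2: Labels agree.} We claim that if all rows and columns of a subset of~\(X \times X\) are slabs, then they all have the same label.

First, any four or fewer distinct slabs have linearly independent indicators. In a linear relation, the terms with label~\(\tau\) must sum to a constant, since no other term depends on~\(x_{\tau}.\) They omit some of the~\(kq_{\tau} \geq 6\) translates, so their coefficients vanish.

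Suppose now that two rows have different labels~\(\tau\) and~\(\tau'.\) Pick two values of~\(x_{\tau}\) distinguished by the first row, and two values of~\(x_{\tau'}\) distinguished by the second. Fix the other coordinates. Every row depends on only one coordinate, so the indicators of the four resulting columns satisfy
\[I_{00}+I_{11} = I_{10}+I_{01}.\]
But~\(I_{00}\) differs from both~\(I_{10}\) and~\(I_{01},\) which contradicts linear independence. So all rows have one label~\(\tau.\) Likewise all columns have one label~\(\tau'.\)

The set is therefore given by an~\(X_{\tau'} \times X_{\tau}\) matrix whose rows are translates of~\(B_{\tau}\) and whose column sums are equal. By Step 1, all translates occur equally often. Hence~\(kq_{\tau}\) divides~\(kq_{\tau'},\) and~\(\tau=\tau'.\)

\medskip\noindent\emph{Step 3: Extracting a tiling.} Let~\(n \geq 2\) and let~\(U \subseteq V^n\) have all its lines in~\({\cal C}.\) Fixing a word~\(e \in \{0,1,2\}^n\) gives a subset of~\(X^n\) whose lines are slabs. By Step 2, lines through a common point of~\(X^n\) have the same label, and so all its lines have one label~\(\tau(e).\) If one position of~\(e\) runs through~\(0,1,2,\) the three labels form a corner.

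We finish with a Ramsey argument, of a kind used in multiparty communication complexity~\cite{pudlak}. Fix~\(N.\) For each~\(0 \leq a,b \leq N,\) colour every set of~\(a+b\) positions by~\(\tau(e),\) where~\(e\) has~\(a\) ones followed by~\(b\) twos on that set and zeros elsewhere. If~\(n\) is large, Ramsey's theorem gives~\(2N\) positions on which each of these colourings is constant. Call its value~\(\tau(a,b).\)

For~\(a,b<N,\) place~\(a\) ones, then one free symbol, and then~\(b\) twos within these positions. Varying the free symbol shows that~\((\tau(a,b),\tau(a+1,b),\tau(a,b+1))\) is a corner. Thus the tiles fill an~\(N \times N\) square. If~\({\cal C}\) is realizable, this holds for every~\(N,\) and compactness gives a tiling of~\(\Z^2.\)~\(\qed\)

\section{Conclusion and future work}\label{sec_conc}
We have shown that, in a large market, a provider who accepts a success probability of~\(1/k\) can earn as much as one who observes~\(k\) segments. This is optimal when surplus is linear, and within a sharp constant factor of optimal in general. It also gives the optimal first order shortfall from full surplus in smooth single crossing markets.

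Several questions remain. We have not determined~\(R(\alpha)\) at every probability, even for one quality. Theorem~\ref{thm_und} concerns exact comparison under weak single crossing. It does not settle the strict case, or whether~\(R(\alpha)\) can be approximated to any given accuracy. Finally, our rules protect only against misreports by individual users, and it would be useful to know how much of the gain survives when users can collude.

\end{document}
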